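# Power Grid Reliability Estimation with a Nearly Optimal Number of Black-Box Load Flows for Every Law of Independent Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wind, demand and generator outages are often far from Gaussian, yet guarantees for estimating the failure probability of a grid usually assume that they are. We consider $J$ linear (direct current) reliability constraints on $n$ independent injections with arbitrary known marginals, and access the grid only through a load-flow solver. We show that one explicit quantity $\kappa$, computed from the marginals and a risk level $\beta$, determines how many solves are needed. Our estimator uses $\kappa$ solves and $(n+J)\kappa$ further operations, up to factors polynomial in $\log(nJ/\beta)$ and $1/\varepsilon$. Its error consists of a factor $1\pm\varepsilon$, an additive $\varepsilon\beta$, and a shift of each limit by an $\varepsilon$ fraction of the fluctuation range of its flow. Conversely, for every law, a black-box algorithm for general linear constraints needs $\kappa$ solves in the worst case, up to logarithms. This holds even with adaptive and transposed solves. For log-concave marginals, $\kappa$ is polylogarithmic and the shift can be removed. For two-state generators with outage rate $r\in[\beta,1/2)$, $\kappa$ has order $\min\{n,1/r\}$. For symmetric power tails of index $\alpha>2$, it has order $\min\{n^{1-2/\alpha},\beta^{-2/\alpha}\}$.

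## I. Introduction

As renewable generation grows, operators must repeatedly estimate the probability that fluctuating injections violate some operating limit. This probability is small, so it depends on the tails of the injections. Those tails vary widely: wind output is bounded and skewed, conventional units fail rarely but completely, and forecast errors can be heavy-tailed. It is therefore natural to ask for which laws the risk can be estimated quickly on a large grid.

Analytical methods use convex upper bounds [2], concentration inequalities [3], or the most likely failure [4]. They do not in general achieve a prescribed relative accuracy. Plain Monte-Carlo does, for any law, but it needs on the order of $1/\beta$ load flows to resolve a risk of size $\beta$.

Importance sampling avoids this dependence on rarity. The coverage algorithm of Karp, Luby and Madras [5] and the ALOE sampler [6] draw from a mixture of laws, each conditioned on one violated constraint. Lukashevich and Maximov [1], whose paper is our starting point, optimize the mixture weights by mirror descent. They aim at a cost almost independent of the number of constraints, and they suggest going beyond Gaussian fluctuations. Their bound concerns the excess over the best variance in the mixture family, in the Gaussian case. Moreover, all these samplers use the rows of the constraint matrix. That matrix is dense even for a sparse grid, so forming it takes $\min\{n,J\}$ solves and $nJ$ operations.

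The closest results on compressing a linear map come from data streams. Sketching the $\ell_\alpha$ norm for $\alpha>2$ takes about $n^{1-2/\alpha}$ measurements [7], [8], and Błasiok et al. [9] characterize the cost of every symmetric norm. These results approximate a norm. We need a small joint tail probability of many dependent sums.

This paper determines the black-box cost of that problem for every product law, up to logarithmic factors at fixed accuracy.

- Theorem 2 gives an estimator with about $\kappa$ solves, allowing a small shift of the limits and an additive error $\varepsilon\beta$.
- Theorem 3 removes the shift for sub-exponential marginals, including all log-concave ones. Any risk above $\beta$ is then estimated to relative error with polylogarithmically many solves and nearly linear arithmetic.
- Theorem 4 shows that, for each law separately, about $\kappa$ solves are necessary for the worst constraint matrix.

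The main new tool is Theorem 1. It says that recombining random blocks of a few scenarios preserves the probability of a rare event in a finite product space. The recombined average is a product-form estimator in the sense of [11], and the statement is a relative of the subspace sampling theorem of Klartag and Regev [10] on the sphere. Our treatment of extreme tails is inspired by precision sampling [8]. We also use known ideas from sparse recovery [12], [13], knapsack counting [14], anti-concentration for polytopes [15], [16], and adaptive sensing [17], and we prove the versions we need.

Section II sets up the problem and defines $\kappa$. Section III contains the algorithm, its analysis and the lower bound. Section IV evaluates $\kappa$ for standard injection models, and Section V concludes.

## II. Background and Problem Setup

In the direct current model, phase angles solve a Laplacian system whose right-hand side is the injection vector $p\in\mathbb R^n$. Line and generation limits define a polytope $\{p:Wp\le b\}$ with $W\in\mathbb R^{J\times n}$; see [1] for the formula for $W$. The failure probability is
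$$\Pi(b)=\mathbb P(Wp\not\le b).$$

A *solve* is an evaluation of $x\mapsto Wx$, that is, one load flow. Laplacian systems can be solved to high accuracy in nearly linear time [18], and we treat solves as exact. Nothing else about $W$ is assumed.

The coordinates of $p$ are independent. A linear model with independent factors is covered by absorbing the factor matrix into $W$. After one solve to shift $b$, we may assume that each $p_j$ has median zero. Write $p_j=Q_j(u_j)$, where $Q_j$ is the quantile function and $u_j$ is uniform on $(0,1)$. We charge unit cost for real arithmetic, for uniform random numbers, and for evaluating $Q_j$, its integrals and the marginal distribution functions, including one-sided limits.

Fix a risk level $\beta\in(0,1/20]$ and an accuracy $\varepsilon\in(0,1/10]$. Let $\psi(y)=\min\{y^2,1\}$. Let $p_j^*=Q_j(u)$ with $u$ uniform on the two tails $(0,\beta)\cup(1-\beta,1)$. For $w\in\mathbb R$ put
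$$c_j(w)=\mathbb E\psi(wp_j)+\beta^{-1}\mathbb P(|wp_j|>1),\qquad v_j(w)=\mathbb E\psi(wp_j^*),$$
and define
$$\kappa=1+\sup\Big\{\sum_j v_j(w_j):\ w\in\mathbb R^n,\ \sum_j c_j(w_j)\le1\Big\}.\tag{1}$$
Informally, the constraint says that the flow $w^\top p$ is reliable at unit scale. The objective measures its energy when every injection is pushed into its own tail. Since $v_j\le\min\{1,c_j/(2\beta)\}$, we have $\kappa\le1+\min\{n,1/(2\beta)\}$. The two terms correspond to forming $W$ and to plain Monte-Carlo. The algorithm is given $\kappa$, or uses an upper bound in its place.

We call $\rho_i>0$ a *$\beta$-width* of row $i$ if $(Wp)_i$ lies in some interval of length $\rho_i$ with probability at least $1-\beta$. For example, if a line leaves its permitted range with probability at most $\beta$, the length of that range is a $\beta$-width.

The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants, chosen in order of appearance. Table I collects the remaining notation.

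**Table I. Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\ell$ | $\log(nJ/(\varepsilon\beta))$ | $\tilde O(\cdot)$ | hides a fixed power of $\ell/\varepsilon$ |
| $s$ | cells per injection | $[s]$ | $\{1,\dots,s\}$ |
| $k$ | number of blocks | $N$ | number of scenarios |
| $\mathbb P'$ | law with frozen tails | $U_i$ | surrogate for $(Wp)_i$ |

## III. Failure Probability Estimation

### A. A Single Constraint Case

We first approximate one flow by a function of coarsely quantized injections plus a few explicit corrections. The following lemma links widths to definition (1).

**Lemma 1.** *If $\rho_i$ is a $\beta$-width of row $i$, then $\sum_jc_j(W_{ij}/\rho_i)\le15$.*

*Proof.* Put $w_j=W_{ij}/\rho_i$ and $X_j=w_j(p_j-\tilde p_j)$, where $\tilde p$ is an independent copy of $p$. Then $\mathbb P(|\sum_j X_j|>1)\le2\beta$. Lévy's inequality [19, V.5] gives $\mathbb P(\max_j|X_j|>1)\le4\beta$, so
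$$\sum_j\mathbb P(|X_j|>1)\le-\log(1-4\beta)\le5\beta.$$
Each $\mathbb E\cos X_j$ lies in $[0,1]$, and their product is
$$\mathbb E\cos\sum_jX_j\ge(1-2\beta)\cos1-2\beta>e^{-1}.$$
Hence $\sum_j\mathbb E(1-\cos X_j)\le1$. Since $1-\cos x\ge0.45x^2$ on $[-1,1]$, we get $\sum_j\mathbb E\psi(X_j)\le2.5$. Finally, $p_j$ has median zero, so $\mathbb P(|w_jp_j|>x)\le2\mathbb P(|X_j|>x)$ for all $x\ge0$. The total cost is at most $5+10$. ∎

For $M\ge1$, call $\rho\in\mathbb R^J$ *$M$-admissible* if, for every $i$, either $\rho_i>0$ and
$$\sum_j\min\{1,c_j(W_{ij}/\rho_i)\}\le M,\tag{2}$$
or $\rho_i=0$ and row $i$ has at most $M$ nonzero entries. A vector of $\beta$-widths is $15$-admissible. The algorithm uses $M$, but it never needs to know $\rho$. Its parameters are
$$\gamma=\varepsilon^2\beta,\quad K=\frac{CM\kappa\ell}{\varepsilon^2},\quad D=\lceil CM\ell\rceil,\quad\delta=\frac{\varepsilon}{CD},\quad s=\Big\lceil\frac K{\delta^2}\Big\rceil.\tag{3}$$

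**Freezing the tails.** For each $j$, independently draw $\xi_j$ uniformly from $(0,\gamma)$ and $\xi_j'$ uniformly from $(1-\gamma,1)$. Define $Q_j'$ to equal $Q_j(\xi_j)$ on the first interval, $Q_j(\xi_j')$ on the second, and $Q_j$ elsewhere. It is nondecreasing, and $Y_j=\sup|Q_j'|$ is finite. Let $\mathbb P'$ denote the random product law in which $p_j=Q_j'(u_j)$.

**Lemma 2.** *(a) For every fixed event $F$, $\mathbb E(\mathbb P'(F)-\mathbb P(F))^2\le\gamma\,\mathbb P(F)$.*

*(b) If $\sum_j\min\{1,c_j(w_j)\}\le M$, then with probability at least $1-1/(100J)$,*
$$\sum_j\psi(w_jY_j)\le K,\qquad\sum_j\mathbb P'(|w_jp_j|>1)\le D-6.\tag{4}$$

*Proof.* (a) Freezing replaces the uniform law of $u_j$ by a random measure $\nu_j$ that moves the mass of each tail interval to one point. Its mean is the uniform law. For bounded $f,g$ on $(0,1)$,
$$\mathbb E[\nu_j(f)\nu_j(g)]=\langle f,(P_0+\gamma P_1)g\rangle.$$
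Here $P_0$ projects onto constants. The projection $P_1$ is onto functions that are supported on the two tail intervals and have mean zero on each. These projections are mutually orthogonal. By independence, the second moment of $(\bigotimes_j\nu_j)(f)$ is
$$\langle f,(P_0+\gamma P_1)^{\otimes n}f\rangle\le(\mathbb Ef)^2+\gamma\,\mathbb Ef^2.$$
Take $f$ to be the indicator of $F$.

(b) At most $M$ indices have $c_j(w_j)>1$. Greedy merging splits the others into at most $2M+1$ groups, each of total cost at most one. Thus $\sum_jv_j(w_j)\le M+(2M+1)\kappa\le4M\kappa$. Also $\mathbb E\psi(w_jY_j)\le(2\beta/\gamma)v_j(w_j)$. The two sums in (4) therefore have means at most $8M\kappa/\varepsilon^2$ and $M$. Each has independent terms in $[0,1]$, so Chernoff's bound applies. ∎

**Finding the large coefficients.** The next lemma is standard sparse recovery [12], [13].

**Lemma 3.** *There are $O(s\ell^3)$ random linear measurements and a decoder using $\tilde O(s)$ operations with the following property. For each $y\in\mathbb R^n$, with probability at least $1-1/(100J)$, the decoder returns a sparse vector $\hat y$ with $\|\hat y-y\|_\infty\le\tau$. Here $s\tau^2$ is the sum of squares of all but the $s$ largest entries of $y$ in absolute value.*

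*Proof.* In one round, give the coordinates random signs and hash them into $R=\lceil Cs\ell\rceil$ buckets. Measure the signed total of each bucket. For each binary digit of the index, also measure the two partial sums obtained by splitting the bucket on that digit.

Fix $j$. With probability at least $1-s/R$, none of the $s$ largest entries other than $j$ shares its bucket. The remaining entries add noise of second moment at most $s\tau^2/R$ to each of the $O(\ell)$ sums of that bucket. So with probability at least $0.9$, all these noises are at most $\tau/2$. In such a round the total estimates $y_j$ within $\tau/2$. If $|y_j|>\tau$, the larger partial sum in each pair also reveals a digit of $j$.

Run $C\ell$ rounds and decode one index from each bucket in each round. Return the median estimate at decoded indices and zero elsewhere. With the stated probability, most rounds are good for every $j$. ∎

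We apply the lemma to all vectors $(W_{ij}Y_j)_j$ at once, since one solve makes the same measurement on every row. Dividing the output by $Y_j$ gives estimates $\hat W_{ij}$. We set $\hat W_{ij}=0$ if $Y_j=0$.

**The surrogate flow.** Split $(0,1)$ into $s$ equal cells, and let $t_j\in[s]$ be the cell containing $u_j$. Let $q_j(t)$ be the mean of $Q_j'$ on cell $t$, and let $d_j(t)$ be its oscillation there. Write $q=(q_j(t_j))_j$. Let $\mathcal L_i$ list the $Ds$ pairs $(j,t)$ with the largest nonzero values of $|\hat W_{ij}|d_j(t)$, or all such pairs if there are fewer. Define
$$U_i=(Wq)_i+\sum_{j:\,(j,t_j)\in\mathcal L_i}\hat W_{ij}\,(p_j-q_j(t_j)).\tag{5}$$

**Lemma 4.** *Let $\rho$ be $M$-admissible. With probability at least $0.98$ over freezing and recovery, every row satisfies*
$$\mathbb P'\big(|U_i-(Wp)_i|>\varepsilon\rho_i\big)\le\varepsilon\beta/J.$$

*Proof.* Assume that Lemma 3 succeeds for all rows, and that (4) holds with $w_j=W_{ij}/\rho_i$ for all rows with $\rho_i>0$. If $\rho_i=0$, recovery is exact and all of the at most $Ms$ relevant pairs are listed, so $U_i=(Wp)_i$.

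Otherwise put $\hat w_j=\hat W_{ij}/\rho_i$. By (4), at most $K\le s$ of the numbers $|w_j|Y_j$ exceed one, and the others have squared sum at most $K\le\delta^2s$. Lemma 3 gives $|\hat w_j-w_j|Y_j\le\delta$. Hence
$$|\hat w_j-w_j|\,d_j(t)\le2\delta.\tag{6}$$

Call $(j,t)$ *outer* if $|w_jQ_j'|>1$ somewhere on cell $t$. Only indices with $|w_j|Y_j>1$ have outer cells. By monotonicity, each has at most $s\,\mathbb P'(|w_jp_j|>1)+2$ of them. So there are at most $s(D-6)+2K$ outer pairs. Over the other cells of index $j$, monotonicity gives $\sum_t|w_j|d_j(t)\le2\min\{|w_j|Y_j,1\}$. Therefore
$$\sum_{j,t}\min\{w_j^2d_j(t)^2,\delta^2\}\le4K+\delta^2\big(s(D-6)+2K\big)\le\delta^2sD.\tag{7}$$

By (7), at most $sD$ pairs have $|w_j|d_j(t)>\delta$. By (6), these include all pairs with $|\hat w_j|d_j(t)>3\delta$, so the latter are all listed. Thus every unlisted pair has $|w_j|d_j(t)\le5\delta$. Now
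$$\frac{(Wp)_i-U_i}{\rho_i}=\sum_j\big(w_j-\hat w_j\mathbf 1[(j,t_j)\in\mathcal L_i]\big)\big(p_j-q_j(t_j)\big).$$
Under $\mathbb P'$ the terms are independent, centered and bounded by $5\delta$. Unlisted pairs contribute at most $25\delta^2D$ to the variance, by (7). Listed pairs contribute at most $4\delta^2D$, by (6). Bernstein's inequality and (3) finish the proof. ∎

### B. Multiple Constraints Case

The vector $Wq$ in (5) still requires a solve for each cell vector $t\in[s]^n$. We now restrict $t$ to a family for which superposition gives all flows from few solves.

Put
$$\lambda=\frac{\varepsilon}{C\ell^3},\qquad k=1+\lceil\lambda^{-1}\log(100n)\rceil,\qquad N=\Big\lceil\frac{Cks}{\varepsilon^2}\Big\rceil.$$
Partition $[n]$ into blocks $S_1,\dots,S_k$ as follows. For $a<k$, each index not yet assigned joins $S_a$ independently with probability $\lambda$. The block $S_k$ takes what remains.

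Draw independent uniform scenarios $t^1,\dots,t^N\in[s]^n$. For $\theta\in[N]^k$, let $t(\theta)$ agree with $t^{\theta_a}$ on each block $S_a$. One solve per block and scenario determines $Wq$ at all $N^k$ points $t(\theta)$.

A block has exponentially many states, so it is not obvious that $N$ samples represent it well. The reason they do is that a rare event is very unlikely to place more than one coordinate's worth of information in a random block.

**Lemma 5.** *Let $g\le e^L$ be a probability density with respect to the uniform law on $[s]^n$. Let $S$ contain each index independently with probability $\lambda$, and let $g_S=\mathbb E[g\mid t_S]$. Then, for uniform $t$,*
$$\mathbb E_{S,t}\big[g_S\,\mathbf 1[g_S>4s]\big]\le(6\lambda L)^2.$$

*Proof.* Let $\nu$ be the law under which $t$ has density $g$ and $S$ is independent of $t$. The left side equals $\nu(g_S>4s)$. With entropies taken under $\nu$, the chain rule gives, for fixed $S$,
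$$\mathbb E_t[g_S\log g_S]=\sum_{j\in S}\big(\log s-H(t_j\mid t_{S\cap[j-1]})\big)\le\sum_{j\in S}\big(\log s-H(t_j\mid t_{[j-1]})\big).$$
The average over $S$ is thus at most $\lambda\,\mathbb E[g\log g]\le\lambda L$.

Reveal, in index order, whether $j\in S$ and, if so, the value $t_j$. The likelihood ratio of this history is $G_j=g_{S\cap[j]}$, a martingale under the uniform law. Let $\tau$ be the first $j$ with $G_j>2$. The function $\phi(x)=x\log x-x+1$ is convex and nonnegative, and $\phi(x)\ge x/6$ for $x\ge2$. Optional stopping gives
$$\nu(\tau\le n)=\mathbb E\big[G_\tau\mathbf 1[\tau\le n]\big]\le6\,\mathbb E\phi(G_n)\le6\lambda L.\tag{8}$$

One coordinate multiplies the likelihood ratio by at most $s$, so $G_\tau\le2s$. Condition on the history at time $\tau=j$. Under $\nu$, the later coordinates have density
$$g'=\mathbb E[g\mid t_{S\cap[j]},t_{j+1},\dots,t_n]/G_j\le e^L.$$
The set $S\setminus[j]$ is a fresh random set, and $g_S=G_j\,g'_{S\setminus[j]}$. Thus $g_S>4s$ requires $g'_{S\setminus[j]}>2$. By (8) applied to $g'$, this has conditional probability at most $6\lambda L$. ∎

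The square in Lemma 5 is what lets us sum over more than $1/\lambda$ blocks.

**Theorem 1.** *Let $f:[s]^n\to[0,1]$ be any fixed function, with mean $Z$, and let $\bar Z=N^{-k}\sum_\theta f(t(\theta))$. With probability at least $0.97$,*
$$|\bar Z-Z|\le\varepsilon(Z+\beta).$$

*Proof.* We have $\mathbb E\bar Z=Z$, so Markov's inequality suffices if $Z\le\varepsilon\beta/100$. Otherwise put $L=\log(200/(\varepsilon\beta))$.

Let $Z_a$ be the mean of $f$ when each of the first $a$ blocks is drawn independently from its $N$ samples and all other coordinates are uniform. Then $Z_0=Z$. With probability at least $0.99$, the block $S_k$ is empty and $Z_{k-1}=\bar Z$. Stop the sequence when it first leaves $[(1-\varepsilon)Z,(1+\varepsilon)Z]$.

Condition on the first $a-1$ blocks and their samples, and suppose the sequence has not stopped. Average $f$ over those blocks and divide by $Z_{a-1}$. This gives a density $g\le e^L$ on the remaining coordinates, and
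$$Z_a-Z_{a-1}=\frac{Z_{a-1}}N\sum_{h=1}^N\big(g_{S_a}(t^h)-1\big).$$
Split $g_{S_a}$ into its parts on $\{g_{S_a}\le4s\}$ and $\{g_{S_a}>4s\}$, and center each part given $S_a$.

The first part has second moment at most $4s$. It contributes martingale differences of total variance at most $16Z^2ks/N$. By Lemma 5, the second parts contribute an expected absolute sum of at most $4Zk(6\lambda L)^2$. By the inequalities of Chebyshev and Markov, the probability of stopping by step $k-1$ is at most
$$\frac{64ks}{N\varepsilon^2}+\frac{288k\lambda^2L^2}{\varepsilon}\le0.02.\qquad∎$$

### C. Numerical Method

We apply Theorem 1 to $f(t)=\mathbb P'(U\not\le b\mid t)$. Then $\bar Z$ is the probability of the union of the events $F_i=\{U_i>b_i\}$ under the following law $\bar{\mathbb P}$. Choose $\theta$ uniformly, set $t=t(\theta)$, draw each $u_j$ uniformly in cell $t_j$, and put $p_j=Q_j'(u_j)$.

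A scenario $t^h$ contains on average at most $D$ pairs $(j,t_j^h)$ from $\mathcal L_i$. By Chernoff's bound, the count is at most $3D$ for all $i$ and $h$, except with probability $JNe^{-D}\le0.01$. If this check fails, the algorithm returns zero.

After $\tilde O(nN)$ preprocessing, each list and its occurrences in the scenarios can be found in $\tilde O(N)$ operations. To do so, sort the values $d_j(\cdot)$ for each $j$, merge the sorted lists over the support of row $i$ of $\hat W$, and store the scenarios containing each pair $(j,t)$. Evaluating one $U_i$ then costs $\tilde O(1)$, if each $u_j$ is drawn only when first needed. Here and below $M=\tilde O(1)$.

To sample near a single event $F_i$, we adapt the rounding technique used for counting knapsack solutions [14].

**Lemma 6.** *In $\tilde O(N)$ operations one can construct an event $F_i^+\supseteq F_i$ and compute its probability $\pi_i$, with $\pi_i\le3\bar{\mathbb P}(F_i)+\beta/J$. Each sample conditioned on $F_i^+$ then costs $\tilde O(1)$.*

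*Proof.* Put $H=k(6D+2)$, $\omega=1+1/H$ and $\zeta=\beta/(3HJ)$. Choose $A=\tilde O(1)$ with $\omega^{-A}\le\zeta$. For a variable $X$ with values in $(-\infty,\infty]$, let
$$x_a=\inf\{x\in\mathbb R:\mathbb P(X>x)\le\omega^{-a}\},\qquad1\le a\le A.$$
Let $X^+$ be $X$ rounded up to the nearest of $x_1,\dots,x_A,\infty$. For every real $x$,
$$\mathbb P(X^+>x)\le\omega\,\mathbb P(X>x)+\zeta.\tag{9}$$
Indeed, let $a$ be the largest index with $x_a\le x$, or zero if there is none. The left side is at most $\omega^{-a}$. If $a<A$, then $\mathbb P(X>x)>\omega^{-a-1}$.

The variable $U_i$ is a sum of $k$ independent block terms. Given $\theta_a$, block $a$ contributes a constant and at most $3D$ independent corrections. Round each correction and each partial sum, using their laws given $\theta_a$. Then mix over $\theta_a$ and round once more. Finally add the blocks, rounding each partial sum. The result $U_i^+$ is at least $U_i$.

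Consider bounds of the form $\mathbb P(X'>x)\le\omega^h(\mathbb P(X>x)+h\zeta)$, valid for all $x$. By (9), a rounding increases $h$ by one. By conditioning, independent sums add the values of $h$, and mixtures take their maximum. The total is at most $H$. Hence $F_i^+=\{U_i^+>b_i\}$ has probability at most $e(\bar{\mathbb P}(F_i)+H\zeta)$.

All rounded variables take $\tilde O(1)$ values, so their laws are computed by $\tilde O(N)$ small convolutions and $k$ mixtures. To sample, draw the intermediate values in reverse order from these tables, using stored cumulative sums for each $\theta_a$. Given its rounded correction, each relevant $u_j$ is uniform on a known interval. ∎

The union is handled by a variant of the coverage algorithm [5].

**Lemma 7.** *In $\tilde O(J)$ further expected operations one can compute $\hat\Pi$ such that $|\hat\Pi-\bar Z|\le2\varepsilon\bar Z+\varepsilon\beta$ with probability at least $0.99$.*

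*Proof.* Let $\pi=\sum_i\pi_i\le3J\bar Z+\beta$, and return zero if $\pi=0$. In one trial, choose $i$ with probability $\pi_i/\pi$ and sample from $F_i^+$. The trial fails if $F_i$ does not occur. Otherwise test all rows in uniformly random order until a violated one is found. The trial succeeds if that row is $i$.

Let $V$ be the number of violated rows. The success probability is $x=\pi^{-1}\sum_i\bar{\mathbb E}[\mathbf 1_{F_i}/V]=\bar Z/\pi$. The expected number of tests in a trial is
$$1+\pi^{-1}\sum_i\bar{\mathbb E}\Big[\mathbf 1_{F_i}\frac{J+1}{V+1}\Big]\le1+(J+1)x.$$

Put $h=\lceil100/\varepsilon^2\rceil$ and $T=\lceil8Jh/\varepsilon\rceil$. If the $h$-th success occurs at trial $\tau\le T$, return $\pi h/\tau$. Otherwise return zero after $T$ trials. By Wald's identity, the expected number of tests is at most $T+(J+1)h$.

If $x>0$, Chebyshev's inequality puts $\tau$ within a factor $1\pm\varepsilon$ of $h/x$ with probability at least $0.99$. If $\bar Z\ge\varepsilon\beta$, then $1/x\le4J/\varepsilon$, so on that event the cap is not reached. If $\bar Z<\varepsilon\beta$, zero is also an acceptable answer. ∎

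> **Algorithm 1. Failure probability estimation**
>
> 1. Freeze the tails of each injection and compute $Y_j$.
> 2. Recover $\hat W$ by Lemma 3 and form the lists $\mathcal L_i$.
> 3. Draw the blocks and $N$ scenarios. For each block and scenario, solve the load flow of the quantized injections in that block.
> 4. Build the tables of Lemma 6 and return the estimate of Lemma 7.

**Theorem 2.** *Let the injections be independent with arbitrary marginals. Algorithm 1, run with $M=15$ and accuracy $\varepsilon/C$, makes $O(\kappa\ell^{11}\varepsilon^{-8})$ non-adaptive solves and $\tilde O((n+J)\kappa)$ other operations in expectation. For every $W$, $b$ and vector $\rho$ of $\beta$-widths, with probability at least $0.9$,*
$$(1-\varepsilon)\,\Pi(b+\varepsilon\rho)-\varepsilon\beta\ \le\ \hat\Pi\ \le\ (1+\varepsilon)\,\Pi(b-\varepsilon\rho)+\varepsilon\beta.\tag{10}$$
*For any $M=\tilde O(1)$, the same holds for every $M$-admissible $\rho$, with $\tilde O(\kappa)$ solves.*

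*Proof.* Let $\Pi'$ denote the failure probability under $\mathbb P'$. By Lemma 2(a), with probability at least $0.98$ we have $|\Pi'-\Pi|\le5\varepsilon(\Pi+\beta)$ at both points $b\pm\varepsilon\rho$. By Lemma 4 and a union bound over rows, $Z=\mathbb P'(U\not\le b)$ satisfies
$$\Pi'(b+\varepsilon\rho)-\varepsilon\beta\le Z\le\Pi'(b-\varepsilon\rho)+\varepsilon\beta.$$
The blocks and scenarios are independent of $f$. So Theorem 1 and Lemma 7 give $|\hat\Pi-Z|=O(\varepsilon)(Z+\beta)$. The failure probabilities, including the check on the lists, sum to at most $0.09$. Rescaling $\varepsilon$ gives (10).

The number of solves is $O(s\ell^3)+kN$, and none of them depends on an earlier answer. For $M=15$ we have $s=O(\kappa\ell^3\varepsilon^{-4})$ and $k=O(\ell^4/\varepsilon)$, which gives the stated count. The other work is $\tilde O((n+J)N)$. ∎

Taking the median of independent runs raises the confidence as usual.

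### D. Light-Tailed Injections

Discard deterministic injections, put $\sigma_j^2=\mathbb Ep_j^2$, and suppose that
$$\sigma_j<\infty,\qquad\mathbb P(|p_j|>x\sigma_j)\le2e^{-x/B}\quad\text{for all }x\ge0\text{ and all }j.\tag{11}$$
In this subsection constants may depend on $B$. Every log-concave law satisfies (11) with an absolute $B$ [20].

By the Paley–Zygmund inequality, $\mathbb P(|p_j|>\sigma_j/2)\ge c$, so $c_j(w)\ge c\,\psi(w\sigma_j)$. Also (11) gives $\mathbb E(p_j^*)^2\le C\sigma_j^2\log^2(1/\beta)$, so $v_j(w)\le C\psi(w\sigma_j)\log^2(1/\beta)$. Hence
$$\kappa=O(\log^2(1/\beta)).\tag{12}$$

To remove the shift in (10), we prove a relative-error form of the Littlewood–Offord theorem for polytopes [16]. The edge count in the proof is Kane's argument [15].

**Lemma 8.** *Assume (11), and put $R=\lceil C\ell/\varepsilon^2\rceil$ and $M_0=CR\ell$. Let $\rho\ge0$ satisfy $\sum_j\psi(W_{ij}\sigma_j/\rho_i)\ge M_0$ whenever $\rho_i>0$. Then, for every $b$,*
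$$\Pi(b-\rho/2)\le(1+\varepsilon)\Pi(b)+\varepsilon\beta.$$

*Proof.* We first show that a union $F$ of $J$ half-spaces in $\{\pm1\}^R$, of density $x$, has at most
$$2^Rx\sqrt{2R\log(J/x)}\tag{13}$$
boundary edges. Add the half-spaces one at a time. Let $E_i$ be the set of new points at step $i$, let $x_i$ be its density, and let $e^i\in\{\pm1\}^R$ be the sign vector of the normal pointing into half-space $i$.

The sum $\sum_{\chi\in E_i}\langle e^i,\chi\rangle$ is a signed count of the edges leaving $E_i$, because internal edges cancel. An edge to a point that is still uncovered leaves half-space $i$ and counts $+1$. An edge to a previously covered point counts at least $-1$. So this sum bounds the increase in the number of boundary edges. Jensen's inequality and $\mathbb E\exp(y\langle e^i,\chi\rangle)\le\exp(y^2R/2)$ bound the sum by $2^Rx_i\sqrt{2R\log(1/x_i)}$. Summing over $i$ and using concavity gives (13).

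Next, partition the injections into $R$ groups so that, for every row with $\rho_i>0$, each group has $\sum_jW_{ij}^2\sigma_j^2\ge\rho_i^2$. A uniformly random partition works with positive probability, by Chernoff's bound applied to the terms $\psi(W_{ij}\sigma_j/\rho_i)$.

Generate $p$ from two independent copies $p^+,p^-$, using a uniform sign $\chi_a$ to choose the copy for group $a$. Given the copies, $(Wp)_i$ equals a constant plus $\sum_a\chi_aA_{ia}$, where
$$A_{ia}=\tfrac12\sum_{j\text{ in group }a}W_{ij}(p_j^+-p_j^-).$$
The mean and the median differ by at most one standard deviation, so $\operatorname{Var}p_j\ge\sigma_j^2/2$ and $\mathbb EA_{ia}^2\ge\rho_i^2/4$. By (11), $\mathbb EA_{ia}^4\le C(\mathbb EA_{ia}^2)^2$. For $\rho_i>0$, the events $\{\chi_aA_{ia}<-\rho_i/4\}$ are independent over $a$, and by Paley–Zygmund each has probability at least a constant. Except with probability $\varepsilon\beta/2$, at least $cR$ of them occur for every such row.

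Suppose this holds, and that $Wp\le b$ but $Wp\not\le b-\rho/2$. Some row with $\rho_i>0$ is within $\rho_i/2$ of its limit, and flipping any of its $cR$ signs violates it. So $\chi$ is an endpoint of at least $cR$ boundary edges of the conditional failure set.

Let $x$ be the density of that set, so that $\mathbb Ex=\Pi(b)$. We have $x\sqrt{\log(J/x)}\le(x+\beta)\sqrt\ell$. Therefore (13) gives
$$\Pi(b-\rho/2)-\Pi(b)\le\varepsilon\beta/2+C\sqrt{\ell/R}\,(\Pi(b)+\beta).$$
The constant here does not depend on $R$, so the choice of $R$ proves the lemma. ∎

**Theorem 3.** *Let the injections be independent and satisfy (11) with fixed $B$, for example with log-concave marginals. For a suitable $M=\tilde O(1)$, Algorithm 1 uses $\tilde O(1)$ solves and $\tilde O(n+J)$ other operations in expectation. For every $W$ and $b$, with probability at least $0.9$,*
$$|\hat\Pi-\Pi(b)|\le\varepsilon\,(\Pi(b)+\beta).$$

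*Proof.* Set $\rho_i=0$ if row $i$ has at most $M_0$ nonzero entries. Otherwise, by continuity, choose $\rho_i>0$ with $\sum_j\psi(W_{ij}\sigma_j/\rho_i)=M_0$. We claim that
$$\min\{1,c_j(w)\}\le C^2\ell^2\psi(w\sigma_j)+1/n.$$
This is trivial if $|w|\sigma_j\ge1/(C\ell)$. Otherwise (11) gives $c_j(w)\le w^2\sigma_j^2+2\beta^{-1}e^{-C\ell/B}$, which proves the claim.

Thus $\rho$ is $M$-admissible for $M=C^2\ell^2M_0+1$, and (10) holds. Lemma 8, applied at $b$ and at $b+\rho/2$, shows that both $\Pi(b\pm\varepsilon\rho)$ are within $O(\varepsilon)(\Pi(b)+\beta)$ of $\Pi(b)$. Rescale $\varepsilon$ and use (12). ∎

### E. Optimality for Every Law

We now show that about $\kappa$ solves are needed even for a coarse screening task. Given a known center $\mu\in\mathbb R^n$, call $W\in\mathbb R^{n\times n}$

- *safe* if $\mathbb P(\|W(p-\mu)\|_\infty>1/2)\le\beta/10$;
- *unsafe* if $\mathbb P(\|W(p-\mu)\|_\infty>2)\ge\beta$.

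Any estimator satisfying (10) with $\varepsilon=1/10$ separates the two cases, when applied to the $2n$ constraints $\pm W(p-\mu)\le1$. For safe $W$, all $\rho_i=1$ are widths, so $\hat\Pi\le0.21\beta$.

For unsafe $W$ we can choose widths with $\Pi(b+\varepsilon\rho)\ge\beta$, so that $\hat\Pi\ge0.8\beta$. If $10$ is a width of every row, take $\rho_i=10$. Otherwise, for a row where it is not, choose $\rho_i$ within a factor two of the infimum of its widths. The relaxed range has length $2+\rho_i/5$, which is below that infimum.

Thus Theorem 2 solves the screening task with $\kappa\log^{O(1)}(n/\beta)$ solves, and a lower bound for screening applies to every estimator satisfying (10).

**Theorem 4.** *For every product law and every $\beta\le1/20$ such that $\kappa$ exceeds an absolute constant, there is a center $\mu$ with the following property. Any randomized algorithm that separates safe from unsafe $n\times n$ matrices with probability at least $2/3$ needs*
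$$\Omega\big(\kappa/\log^4(n/\beta)\big)$$
*products in the worst case, even if it may multiply adaptively by both $W$ and $W^\top$.*

*Proof.* Take $w$ feasible in (1) with $\sum_jv_j(w_j)\ge\kappa-2$. Discard the at most $20$ indices of cost above $1/20$. Split the others into at most $41$ groups of cost at most $1/20$, keep the best group, and set all other $w_j$ to zero. Then
$$\sum_jc_j(w_j)\le1/20,\qquad V:=\sum_jv_j(w_j)\ge(\kappa-22)/41.$$
We may assume $V\ge500$. Let $E_j=\{|w_jp_j|\le1\}$. Set $\mu_j=\mathbb E[p_j\mid E_j]$ if $w_j\ne0$, and $\mu_j=0$ otherwise.

Put $\ell_0=\log(n/\beta)$, $\Gamma=C\sqrt{\ell_0}$ and $\Lambda=C\Gamma\ell_0$. Let $G$ be an $n\times n$ standard Gaussian matrix. With probability at least $0.99$, all $|G_{ij}|\le\Gamma$. Our instances are
$$W=\Lambda^{-1}(G+\Delta)\operatorname{diag}(w).$$

*Safe instances.* Take $\Delta=0$, and suppose all $|G_{ij}|\le\Gamma$. All the $E_j$ occur except with probability $\beta/20$. Conditioned on them, the variables $w_j(p_j-\mu_j)$ are independent, centered and bounded by $2$, with total variance at most one. By Bernstein's inequality, each coordinate of $W(p-\mu)$ exceeds $1/2$ in absolute value with conditional probability at most $\beta/(20n)$. So $W$ is safe.

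*Unsafe instances.* Put $\eta=500/V$. Draw independent $z_j\in\{0\}\cup[1,n]$ with
$$\mathbb P(z_j>x)=\eta/\max\{1,x\}^2\qquad(0\le x<n).$$
Then $\mathbb Ez_j^2=\eta(1+2\log n)$, and $\mathbb P(z_jy>1)\ge\eta(\psi(y)-n^{-2})$ for every $y\ge0$. Choose a uniform row $I$. Set $\Delta_{Ij}=\pm5\Lambda z_j$ with independent uniform signs, and let the other rows of $\Delta$ vanish.

The variables $X_j=\mathbb P(z_j|w_jp_j^*|>1\mid z_j)$ are independent and lie in $[0,1]$. Their sum has mean at least $\eta(V-1)\ge400$, so by Chebyshev's inequality it is at least $200$ with probability at least $0.99$. When all $|G_{ij}|\le\Gamma$, we have $|W_{Ij}|\ge4z_j|w_j|$. On both events,
$$\sum_jc_j(W_{Ij}/4)\ge\beta^{-1}\sum_j2\beta X_j\ge400.$$
By Lemma 1, the number $4$ is not a $\beta$-width of row $I$. Hence $W$ is unsafe with probability at least $0.98$.

*Indistinguishability.* We use a divergence computation of the kind in [17]. Fix the random bits of an algorithm that makes at most $T$ products. We may give it products with $G+\Delta$ and its transpose, since these simulate products with $W$ and $W^\top$.

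Each product reveals $n$ linear functionals of $G+\Delta$. Orthonormalize them in order of appearance, obtaining at most $Tn$ matrices $e_1,e_2,\dots$. For fixed $\Delta$ and given the past, the answer to $e_a$ has law $\mathcal N(\langle\Delta,e_a\rangle,1)$. The laws $P_\Delta$ of the transcript therefore satisfy
$$\mathrm{KL}(P_0\,\|\,P_\Delta)=\tfrac12\,\mathbb E_0\sum_a\langle\Delta,e_a\rangle^2.$$
Under $P_0$, the $e_a$ do not depend on $\Delta$. The entries of $\Delta$ are centered and uncorrelated, with common variance $25\Lambda^2\eta(1+2\log n)/n$. Averaging over $\Delta$ gives
$$\mathbb E_\Delta\mathrm{KL}(P_0\,\|\,P_\Delta)\le\tfrac{25}2\,T\Lambda^2\eta(1+2\log n)=O(T\ell_0^4/\kappa).$$
A correct algorithm distinguishes the two distributions of instances with advantage at least $0.3$. By Pinsker's inequality and convexity, $T=\Omega(\kappa/\ell_0^4)$. ∎

## IV. Test Cases

We evaluate (1) analytically for three standard models; no numerical experiments are reported. Rescaling individual injections does not change $\kappa$, so capacities may differ from bus to bus.

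*a) Light tails.* Equation (12) covers Gaussian, Laplace and uniform injections, and log-concave Beta and Weibull injections, in any combination.

*b) Generator outages.* Let $p_j=-1$ with probability $r\in[\beta,1/2)$, and $p_j=0$ otherwise. Then $v_j(w)=\psi(w)/2$ and $c_j(w)\ge r\psi(w)$, with equality for $|w|\le1$. The choice $w_j^2=\min\{1,1/(nr)\}$ is optimal, and $\kappa=1+\frac12\min\{n,1/r\}$. The cost is set by the outage rate of a single unit, even when system failure is far rarer.

*c) Power tails.* Let the injections have a common symmetric law with $\mathbb P(|p_j|>x)\asymp(1+x)^{-\alpha}$, such as Student's law. Constants here depend on the law. Put $y_j=|w_j|\beta^{-1/\alpha}$. Feasibility in (1) forces $y_j=O(1)$.

For $\alpha>2$, integrating the tail gives $c_j(w_j)\asymp\beta^{2/\alpha}y_j^2+y_j^\alpha$ and $v_j(w_j)\asymp y_j^2$. By Hölder's inequality, $\sum_jy_j^2=O(\min\{n^{1-2/\alpha},\beta^{-2/\alpha}\})$, and equal $y_j$ attain this order. The exponent of $n$ is the one known from frequency moments [7].

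For $\alpha<2$, we have $v_j(w_j)\le\mathbb E\psi(w_jp_j)/(2\beta)=O(y_j^\alpha)=O(c_j(w_j))$, so $\kappa=O(1)$.

Table II shows that the cost is not monotone in the weight of the tail. Light tails and very heavy tails are both cheap, while power tails of finite variance can force polynomially many solves.

**Table II. The quantity $\kappa$ for independent injections.**

| Marginals | $\kappa$ | Shift of limits in our guarantee |
|---|---|---|
| Log-concave, or (11) | $O(\log^2(1/\beta))$ | none |
| Outage rate $r\in[\beta,1/2)$ | $\asymp\min\{n,1/r\}$ | $\varepsilon\rho$ |
| Power tail, $\alpha>2$ | $\asymp\min\{n^{1-2/\alpha},\beta^{-2/\alpha}\}$ | $\varepsilon\rho$ |
| Power tail, $\alpha<2$ | $O(1)$ | $\varepsilon\rho$ |

## V. Conclusion

For independent injections and linear constraints, the worst-case number of black-box load flows needed to estimate risk in the sense of (10) is $\kappa$, up to logarithmic factors at fixed accuracy. For log-concave injections, polylogarithmically many load flows and nearly linear arithmetic give relative accuracy for every risk above $\beta$.

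The exponents of $\ell$ and $1/\varepsilon$ are large, and we make no claim about speed on present-day test grids. The lower bound concerns general matrices behind a solver, so a method that inspects the network itself could do better. Finding such a method for outages or power tails, and treating dependence beyond linear factor models, remain open.
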